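\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\F}{\mathbb{F}_2}
\begin{document}

\title{A Short Proof of Conference Key Agreement and Secret Sharing
with Werner-like GHZ States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Lo showed that three parties who receive Werner-like GHZ states
of fidelity $F$ can use prepare-and-measure protocols to (a) agree on a
conference key if $F\geq0.3976$ and (b) share a classical secret if
$F\geq0.5372$. We give a short self-contained proof, which covers the
wider ranges $F>(13+7\sqrt5)/76\approx0.37701$ and
$F>(5+7\sqrt5)/40\approx0.51631$ and gives the yields in closed form.
The eavesdropper may attack all signals jointly. The parties are assumed
to follow the protocol, with ideal qubit measurements and authenticated
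classical channels. The idea is to test directly one observable on a block
of signals, which controls the secrecy of the bit taken from that block.
Secrecy then follows from Hoeffding's inequality and one Fourier expansion.
No entanglement distillation, reduction to independent attacks, quantum
entropy or numerical calculation is needed.
\end{abstract}

\section{Introduction}

The Greenberger-Horne-Zeilinger (GHZ) state
$\ket{\Psi}=(\ket{000}+\ket{111})/\sqrt2$ gives Alice, Bob and Charlie
equal bits in the $Z$ basis and bits of even parity in the $X$ basis. It
therefore serves two cryptographic tasks. In (a) conference key agreement,
the parties want secret strings $K_A=K_B=K_C$. In (b) quantum sharing of
classical secrets \cite{hbb}, they want $K_A=K_B+K_C$, with $K_A$ hidden
from Bob alone and from Charlie alone. (Bits are added modulo 2.) The main
result of Chen and Lo \cite{CL,CLlong} is that both tasks remain possible,
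without quantum computers, for very noisy Werner-like states
\[
\rho=\alpha\ket{\Psi}\bra{\Psi}+(1-\alpha)I/8,\qquad F=(1+7\alpha)/8 .
\]

We first fix the model. An eavesdropper, Eve, prepares an arbitrary state
of $N$ trios of qubits and a system of her own. In a
\emph{prepare-and-measure} protocol, each party makes an ideal $X$, $Y$ or
$Z$ measurement of each qubit on arrival. The rest is classical and uses an
authenticated public channel. As in the distillation argument of \cite{CL},
all three parties follow the protocol. They either abort or output strings
of a fixed length $\ell$.

The adversary's \emph{view} consists of Eve's system and all public
messages. In task (b) it also contains the entire record of either Bob or
Charlie. A protocol is \emph{secure} if two errors tend to zero as
$N\to\infty$, uniformly over Eve's state. The first is the probability of
finishing with outputs that violate the required relation. The second is
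the trace-norm distance between the unnormalized state of $K_A$ and the
view, on the event of not aborting, and the nearest such state in which
$K_A$ is uniform and independent of the view.

A source has \emph{Werner type $F$} if, when its trios are measured in the
GHZ basis, the eight relative frequencies converge in probability to the
diagonal of $\rho$. An example is $\rho^{\otimes N}$, but independence is
not required. A protocol has \emph{yield $D$ at fidelity $F$} if
$\ell\geq DN$ for large $N$ and its abort probability tends to zero on every
such source.

Put $d=2$ for task (a) and $d=1$ for task (b). For an integer $m\geq1$, let
\begin{align*}
\mu&=2^{-d}(1-\alpha), & \lambda&=\alpha+\mu,\\
P&=\lambda^m+(2^d-1)\mu^m, & Q&=2^{d-1}\mu^m .
\end{align*}
Let $h$ be the binary entropy and $\varphi(x)=1-h(\frac{1-x}{2})$.

\medskip
{\bf Theorem}: {\it In the model above, let $0<\alpha\leq1$. For either
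task, secure prepare-and-measure protocols attain at fidelity $F$ every
positive yield below
\begin{equation}
D_m=\frac1m\left[\lambda^m\varphi\!\left(\frac{\alpha^m}{\lambda^m}\right)
-P\,h\!\left(\frac QP\right)\right].
\label{yield}
\end{equation}
Moreover, $D_m>0$ for all large $m$ provided that
\[
\text{(a)}\ \ F>\frac{13+7\sqrt5}{76},\qquad
\text{(b)}\ \ F>\frac{5+7\sqrt5}{40}.
\]}

Chen and Lo obtain $F\geq0.3976$ and $F\geq0.5372$. They depolarize the
state, estimate its type, reduce to independent trios, and distill GHZ
states by recurrence and hashing. They then convert this to a classical
procedure following Shor-Preskill \cite{SP} and Gottesman-Lo \cite{GL}, and
iterate the recurrence numerically. The same conversion is used in the
recent two-party work \cite{Shi}. Another route bounds Eve's information
for independent attacks and then invokes a de Finetti or postselection
theorem \cite{Renner,AS}. Later work on conference keys with two-way
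communication treats two-basis protocols, either with blocks of two trios
\cite{Krawec,TKW} or against collective attacks \cite{KWIT}.

The reduction to independent trios is needed because single trios are
tested, while the key comes from post-selected blocks. We avoid it by
testing whole blocks. The relevant observable, with the post-selection
built in, is an average of products of Pauli operators. It can thus be
estimated from single-qubit measurements, and because the estimate is
linear it holds for every state. Its expectation in $\rho^{\otimes m}$ is
just $\alpha^m$, so there is also no recurrence to solve.

The other ideas are known. Post-selection by a repetition code is due to
Maurer \cite{Maurer}, and the final comparison of exponents is that of Chau
\cite{Chau}. Claim~1 uses the commuting-observable argument of Lo and Chau
\cite{LC}. Claim~2 is the principle that few phase patterns imply secrecy
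\cite{Mayers,Koashi,BF,TH}. We prove it directly, by a Fourier expansion in
the spirit of \cite{BBBMR}. Biased bases come from \cite{LCA}, and whole
blocks are sampled for another purpose in \cite{ZL}.

Section~II introduces the block observable and proves the two claims we
need. Section~III, on which the Theorem does not depend, briefly recovers
the accompanying results of \cite{CL} on Calderbank-Shor-Steane (CSS) states
and distillation. Sections~IV and V prove the Theorem for tasks (a) and (b).

\section{Testing and hashing of noisy GHZ states}

The stabilizer group of $\ket\Psi$ is generated by $XXX$, $ZZI$ and $ZIZ$,
and the GHZ basis is its joint eigenbasis. Every element other than $I$ has
expectation $\alpha$ in $\rho$. Each task has a \emph{key basis}, in which a
trio gives bits $(x,y,z)$, and the following data.
\begin{center}
\begin{tabular}{l|c|c}
 & task (a) & task (b)\\ \hline
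key basis & $Z$ & $X$\\
syndrome ($d$ bits) & $(x+y,\,x+z)$ & $x+y+z$\\
generators of $G$ & $ZZI,\ ZIZ$ & $XXX$\\
flips $J$ & $XXX$ & $ZIZ,\ ZZI$
\end{tabular}
\end{center}
The syndrome records the eigenvalues of the generators of the subgroup $G$,
so $\Pi=|G|^{-1}\sum_{g\in G}g$ projects onto syndrome zero. Each flip is a
stabilizer element outside $G$. It permutes the key basis, changing Alice's
bit and preserving the syndrome.

A \emph{block} consists of $m$ trios. Call it \emph{accepted} if its $m$
syndromes are equal, and \emph{clean} if they are all zero. Our observable is
\begin{equation}
W_J=(\Pi J)^{\otimes m}
=\frac1{|G|^m}\sum_{g_1,\dots,g_m\in G}g_1J\otimes\cdots\otimes g_mJ .
\label{W}
\end{equation}
In a \emph{$J$-test} of a block, the parties choose a uniformly random term
of this sum, measure its single-qubit factors, and announce the outcomes.
The result is the eigenvalue $\pm1$ of that term.

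In $\rho$, the syndrome is zero with probability $\lambda$ and takes each
other value with probability $\mu$. Hence, in $\rho^{\otimes m}$,
\begin{equation}
\begin{gathered}
\Pr[\text{clean}]=\lambda^m,\qquad \Pr[\text{accepted}]=P,\\
\Pr[\text{accepted, with $j$th syndrome bit }1]=Q,\\
\mathbb{E}[\text{result of a $J$-test}]=\alpha^m .
\end{gathered}
\label{stats}
\end{equation}
The corresponding empirical averages converge in probability to these
values whenever many disjoint blocks are drawn at random from a source of
Werner type $F$. Indeed, all the observables involved are diagonal in the
GHZ basis. The GHZ labels of any two blocks are $2m$ draws without
replacement, so they are asymptotically distributed as in
$\rho^{\otimes2m}$, and Chebyshev's inequality applies. This fact will not be
used for security.

\subsection{Estimation of the block observable}

Take $n$ blocks. A random \emph{schedule} independently assigns each block
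to a $J$-test, with probability $\tau$ for each flip $J$, or makes it a
\emph{key block}, with the remaining probability $\kappa\geq\tau$. It also
selects the term of (\ref{W}) used in each test.

{\bf Claim~1}: Fix a flip $J$ and any state of the blocks, independent of the
schedule. Let $S_{\rm test}$ be the sum of the results of the $J$-tests. Let
$S_{\rm key}$ be the sum obtained by measuring $W_J$ on every key block. Then,
for $\delta>0$,
\[
\Pr\left[S_{\rm test}/\tau-S_{\rm key}/\kappa>\delta n\right]
\leq e^{-\delta^2\tau^2n/2}.
\]

{\it Proof}: For every schedule, the summands are outcomes of observables
that act on different blocks and are diagonal in the GHZ basis. Their joint
law depends only on the diagonal of the state, so we may assume that the
state is a product of GHZ basis vectors. Each block then has a definite value
of $W_J$, and by (\ref{W}) this is the mean result of a $J$-test on it. The
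blocks therefore make independent contributions to
$S_{\rm test}/\tau-S_{\rm key}/\kappa$, of mean zero and modulus at most
$1/\tau$. The bound is Hoeffding's inequality \cite{Hoeffding}.~Q.E.D.

\subsection{Random hashing}

The conjugate basis of $k$ qubits consists of the vectors
$\ket{\hat u}=2^{-k/2}\sum_a(-1)^{u\cdot a}\ket a$, $u\in\F^k$.

{\bf Claim~2}: Consider a state $\sigma$ of $k$ qubits and a system $E$.
Suppose that measuring the qubits in the conjugate basis would give an
outcome outside $T\subseteq\F^k$ with probability $\epsilon$. Measure them
in the standard basis instead, with outcome $a$, and let $M$ be a uniformly
random binary $t\times k$ matrix. Then
\[
\mathbb{E}_M\left\|\sigma_{Ma,E}-2^{-t}I\otimes\sigma_E\right\|_1
\leq4\sqrt{\epsilon+2^{t-k}|T|}.
\]

{\it Proof}: Enlarging $E$, we may assume that the state is a unit vector
$\psi=\sum_u\ket{\hat u}\ket{f_u}$. The indicator of $Ma=y$ equals
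$2^{-t}\sum_{w\in\F^t}(-1)^{w\cdot(Ma+y)}$. Summing over $a$, we find that the
unnormalized state of $E$ on this event is
\begin{equation}
2^{-t}\sum_{w}(-1)^{w\cdot y}\sum_{u+v=M^{\sf T}w}\ket{f_u}\bra{f_v}.
\label{fourier}
\end{equation}
Call $u$ \emph{bad} if $u\notin T$, or if $u+M^{\sf T}w\in T$ for some
$w\neq0$. Delete the bad terms of $\psi$ to get $\psi'$. For $\psi'$, only
$w=0$ contributes to (\ref{fourier}), so $Ma$ is exactly uniform and
independent of $E$.

For $w\neq0$ the vector $M^{\sf T}w$ is uniform. Thus each $u\in T$ is bad
with probability at most $2^{t-k}|T|$, and
$\mathbb{E}_M\|\psi-\psi'\|^2\leq\epsilon+2^{t-k}|T|$. Replacing $\psi$ by
$\psi'$ moves each of the two operators in the claim by at most
$2\|\psi-\psi'\|$ in trace norm. Concavity of the square root finishes the
proof.~Q.E.D.

We also use two standard binomial bounds. If $k\leq K$ and $0<w\leq K/2$, then
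\begin{equation}
\#\{v\in\F^k:\ \text{weight}(v)\leq w\}\leq2^{Kh(w/K)},
\label{ball}
\end{equation}
since each such $v$ has probability at least $2^{-Kh(w/K)}$ when its bits
are independently 1 with probability $w/K$. If $\mathcal I$ is a set of at
most $K$ coordinates and $0\leq s<K$, then for uniform $u$,
\begin{equation}
\Pr\Big[\sum_{i\in\mathcal I}(-1)^{u_i}\geq s\Big]
\leq e^{-\theta s}\cosh^K\theta=2^{-K\varphi(s/K)},
\label{tail}
\end{equation}
by Markov's inequality, with $\tanh\theta=s/K$.

\section{CSS states}

This section is included to cover the remaining results of \cite{CL} on
hashing and graph states. Its arguments are condensed forms of known ones.
A CSS state is the joint $+1$ eigenstate of a complete set of commuting
generators, each a product of $X$'s or a product of $Z$'s. Each party holds
one qubit. The joint eigenvectors carry one label bit for each generator.

\subsection{Distillation by one random matrix}

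We merge the hashing rounds of Maneva and Smolin \cite{MS} into one step.
See \cite{HDD} for a more general optimization.

{\bf Claim~3}: Suppose that the empirical distribution of the labels of $n$
noisy copies converges in probability to a known law. List the label bits
in any order $v_1,v_2,\dots$, and put $H_i=H(v_i|v_1,\dots,v_{i-1})$. Local
operations and classical communication distill the CSS state at every
positive yield below
\[
1-\max_{Z\text{-type }i}H_i-\max_{X\text{-type }i}H_i .
\]

{\it Proof}: All parties apply $\ket x\mapsto\ket{Mx}$ to their $n$ qubits,
with the same uniformly random invertible $M$. This pulls $Z^w$ back to
$Z^{M^{\sf T}w}$ and $X^w$ back to $X^{M^{-1}w}$. So the label string
$v\in\F^n$ of a generator becomes $Mv$ for $Z$-type and $M^{-\sf T}v$ for
$X$-type. The parties measure $r_Z$ copies in the $Z$ basis and $r_X$ others
in the $X$ basis. They learn $r_Z$ or $r_X$ bits of each new string,
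according to its type. They then infer the original strings and reset the
remaining labels to zero by Pauli operators. The final fidelity is the
probability that this reset is right. It involves only commuting labels,
which we may therefore treat as classical.

Decode the strings in order. Fix $\delta>0$. Given the true earlier strings,
the candidates for the $i$th are those whose joint type with them lies in a
small fixed neighborhood of the known law. Counting types \cite{CK} gives at
most $2^{n(H_i+\delta)}$ candidates for large $n$, and the true string is one
of them with probability tending to 1. Each of $M$ and $M^{-\sf T}$ sends a
nonzero vector to a uniform nonzero vector. Hence a wrong candidate matches
$r$ observed bits with probability at most $2^{-r}$. It suffices to let $r_Z$
and $r_X$ exceed $n$ times the respective maxima by $2\delta n$.~Q.E.D.

For the GHZ state, the order $ZZI,ZIZ,XXX$ gives the improved hashing yield
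of \cite{CL}. Listing either type first gives their two yields for CSS states.

GHZ states can also be distilled from a source of Werner type $F$ at every
positive yield below $D_m$. In each random block, every party applies
$x_i\mapsto x_i+x_1$ ($i>1$) in the key basis and measures its last $m-1$
qubits in that basis. They keep the first trio of each accepted block. On
this trio a flip $J$ has the value that $J^{\otimes m}$ had on the block. Its
mean is $(\alpha/\lambda)^m$ given syndrome zero, and 0 given any other
syndrome. Each syndrome bit has entropy $h(Q/P)$. Claim~3, with the syndrome
listed first, now gives (\ref{yield}) after multiplication by $P/m$. For
$m=2^j$, this procedure amounts to $j$ of the error detection steps of
\cite{CL}, followed by hashing.

\subsection{Relation to bipartite graph states}

{\bf Claim~4} (Chen-Lo and Rains \cite{CLlong}): Up to Hadamard gates on some
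qubits, CSS states are exactly the bipartite graph states.

{\it Proof}: CSS states are the uniform superpositions over binary linear
codes. After reordering coordinates, such a code is $\{(x,\Gamma x)\}$, and
every matrix $\Gamma$ occurs. Hadamard gates on the second group turn
$\sum_x\ket{x,\Gamma x}$ into a multiple of
$\sum_{x,y}(-1)^{y\cdot\Gamma x}\ket{x,y}$. This is the state of the
bipartite graph with biadjacency matrix $\Gamma$.~Q.E.D.

\section{Three-party conference key agreement}

Fix $m$ and small $\eta,\delta>0$, with $\eta<1/7$, $2\delta<\alpha^m$ and
$\delta<P-2Q=\lambda^m-\mu^m$. Put $\tau=\eta^3/3$ and
$n=\lfloor(1-7\eta)N/m\rfloor$. Let $\nu=\kappa n$ be the expected number of
key blocks. Define the hash lengths $r$ and $\ell$ by
\begin{align*}
r&=\left\lceil\nu(P+\delta)\,h\!\left(\frac{Q+\delta}{P+\delta}\right)
+\delta\nu\right\rceil,\\
r+\ell&=\left\lfloor\nu(\lambda^m+\delta)\,
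\varphi\!\left(\frac{\alpha^m-2\delta}{\lambda^m+\delta}\right)
-\delta\nu\right\rfloor .
\end{align*}
For now we let the parties wait for the schedule before measuring. Ordinary
sifting will remove this assumption. All random choices in the following
steps are public.

\begin{enumerate}
\item[1] The parties form $n$ disjoint blocks at random and draw a schedule.
They abort unless $S_{\rm test}\geq\tau n(\alpha^m-\delta)$ for every flip.

\item[2] They measure the key blocks in the key basis. In each block, each
party announces the sums of its first bit with its other bits. This reveals
which blocks are accepted. They abort if the number $k$ of these exceeds
$(P+\delta)\nu$. The first trios of the accepted blocks give them strings
$a,b,c\in\F^k$, with syndrome strings $e_1=a+b$ and $e_2=a+c$.

\item[3] They draw a uniform $r\times k$ matrix $H$ and announce $Ha,Hb,Hc$.
For each $j$, they take the first string $\tilde e_j$ of weight at most
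$(Q+\delta)\nu$ with $H\tilde e_j=He_j$. They abort if there is none, or if
the $\tilde e_j$ all vanish at more than $(\lambda^m+\delta)\nu$ positions.

\item[4] They draw a uniform $\ell\times k$ matrix $L$ and output $K_A=La$,
$K_B=L(b+\tilde e_1)$ and $K_C=L(c+\tilde e_2)$.
\end{enumerate}

{\bf Correctness:} By (\ref{ball}), step~3 has at most $2^{r-\delta\nu}$
candidates. Whatever $e_j$ is, each candidate different from it has the same
hash with probability $2^{-r}$. So the probability of finishing with some
$\tilde e_j\neq e_j$ is at most $d\,2^{-\delta\nu}$.

{\bf Secrecy:} Give the unused trios to Eve, and take $J=XXX$. The operator
$J^{\otimes m}$ exchanges the key-basis vectors of a block in pairs. Label
each vector by its pair $R$ and by Alice's first bit. The block is then a
register $R$ together with one qubit, and $J^{\otimes m}$ is the Pauli $X$ of
that qubit. Anything unchanged by the flip is a function of $R$. This
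includes the syndromes and the announcements of step~2. In particular,
\begin{equation}
W_J=(\text{projector onto clean }R)\otimes X .
\label{split}
\end{equation}

We may measure the registers $R$ first and the qubits afterwards. Let
$\Omega$ consist of the choice of blocks, the schedule, all outcomes on test
blocks, and the values $R$ of all key blocks. Given $\Omega$, the string $a$
results from measuring the $k$ qubits of the accepted blocks in the standard
basis. The strings $b$ and $c$ differ from $a$ by functions of $\Omega$.
Hence the view and the decision to abort can be produced from Eve's system
and $(\Omega,H,L,Ha)$.

Let $\mathcal I$ be the set of clean key blocks, which $\Omega$ determines.
If $|\mathcal I|>(\lambda^m+\delta)\nu$, the protocol can finish only through
a decoding error, so these cases contribute at most $d\,2^{-\delta\nu}$. For
every other $\Omega$ that passes steps~1 and~2, put
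\[
T=\Big\{u\in\F^k:\ \sum_{i\in\mathcal I}(-1)^{u_i}
\geq(\alpha^m-2\delta)\nu\Big\}.
\]
By (\ref{tail}), $2^{r+\ell-k}|T|\leq2^{-\delta\nu}$.

Let $\epsilon_\Omega$ be the conditional probability that a conjugate
measurement of the $k$ qubits would give $u\notin T$. By (\ref{split}), the
sum defining $T$ would then be $S_{\rm key}$. Passing step~1 with $u\notin T$
implies $S_{\rm test}/\tau-S_{\rm key}/\kappa>\delta n$. So Claim~1 gives
$\sum\Pr[\Omega]\,\epsilon_\Omega\leq e^{-\delta^2\tau^2n/2}$, where the sum
is over the $\Omega$ under consideration.

For each of them, apply Claim~2 to the matrix $M$ obtained by stacking $H$ on
$L$. It compares $(Ha,La)$ with a uniform string independent of Eve's system,
given $\Omega,H,L$. Producing the view and discarding aborted runs does not
involve $La$ and cannot increase the trace norm. Averaging over $\Omega$ and
using concavity, we bound the secrecy error by
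\begin{equation}
d\,2^{-\delta\nu}+4\sqrt{e^{-\delta^2\tau^2n/2}+2^{-\delta\nu}} .
\label{error}
\end{equation}
This is exponentially small in $N$, whatever state Eve prepared.

{\bf Measuring on arrival:} Let each party measure each qubit at once, in
the key basis with probability $1-2\eta$ and in each other Pauli basis with
probability $\eta$. After all qubits have arrived, they announce the bases
and draw the schedule. The schedule prescribes a triple of bases for each of
the $mn$ places in the blocks (use the key basis for an identity factor).
They fill each place with a random unused trio that was measured in that
triple, and abort if there is none.

The key triple occurs at least $(1-6\eta)N$ times on average, and is needed
at most $(1-7\eta)N$ times. Every other triple occurs at least $\eta^3N$ times
on average, while all tests together need at most $2\eta^3N/3$ trios on
average. By the law of large numbers, the filling succeeds with probability
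tending to 1.

Condition on the schedule and on the number of occurrences of each triple,
which together determine whether the filling succeeds. The bases are
independent of Eve's state and their law is invariant under permutations of
the trios. So, on success, the places are filled by a uniformly random
sequence of distinct trios. This is the experiment already analyzed, with
one more public abort. The bases and outcomes of the unused trios can be
generated by Eve, who was given those trios. Both error bounds therefore
still hold.

{\bf Yield and threshold:} For a source of Werner type $F$, the averages in
(\ref{stats}) show that, with probability tending to 1, steps~1 and~2 pass and
the true $e_j$ meet both conditions of step~3. Decoding errors are
exponentially rare, so the abort probability tends to zero. The limit of
$\ell/N$ tends to $D_m$ as $\delta,\eta\to0$. This proves (\ref{yield}).

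Finally, $\varphi(x)\geq x^2/2$ and $Ph(Q/P)\leq Q\log_2(e/Q)$, the latter
read as 0 when $Q=0$. Hence
\begin{equation}
mD_m\geq\tfrac12(\alpha^2/\lambda)^m-O(m\mu^m),
\label{exponents}
\end{equation}
which is positive for large $m$ if $\alpha^2>\lambda\mu$. For $d=2$ this
condition is $16\alpha^2>(1+3\alpha)(1-\alpha)$. Equivalently,
$\alpha>(1+2\sqrt5)/19$, or $F>(13+7\sqrt5)/76$. This proves the Theorem for
task~(a).~Q.E.D.

\section{Sharing of classical secrets}

Run the same protocol with column (b) of the table. There is now one
syndrome string, $e_1=a+b+c$, and the outputs are
\[
K_A=La,\qquad K_B=Lb,\qquad K_C=L(c+\tilde e_1).
\]
Correct decoding gives $K_A=K_B+K_C$. Alice shares an $\ell$-bit secret by
publishing its sum with $K_A$. The arguments for correctness, sifting and
yield apply as written, with $d=1$.

For secrecy against Eve and Bob together, take $J=ZIZ$. In the $X$ basis this
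flips the bits of Alice and Charlie and fixes Bob's. All of Bob's outcomes on
key blocks are therefore functions of $\Omega$, and so is $a+c$. Once again
the view, now including Bob's record, can be produced from Eve's system and
$(\Omega,H,L,Ha)$. The rest of the secrecy argument is unchanged and gives
(\ref{error}). Against Eve and Charlie, take $J=ZZI$.

By (\ref{exponents}), the yield is positive for large $m$ if
$4\alpha^2>(1+\alpha)(1-\alpha)$. Equivalently, $\alpha>1/\sqrt5$, or
$F>(5+7\sqrt5)/40$. This completes the proof of the Theorem.~Q.E.D.

{\bf Remark 1:} The numbers in \cite{CL} come from five error detection
steps, that is, from $m=32$. As a numerical check, which the proof does not
use, $D_{32}$ changes sign between $F=0.3975$ and $0.3976$ in task (a), and
between $0.5371$ and $0.5372$ in task (b). Our wider ranges come only from
allowing longer blocks. The condition $\alpha>1/\sqrt5$ is Chau's six-state
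bound \cite{Chau} at error rate $(1-\alpha)/2$.

{\bf Remark 2:} The state $\rho$ violates the standard two-setting
correlation Bell inequalities only when $\alpha>1/2$, or $F>9/16$ \cite{ZB}.
Both thresholds are smaller. We thus recover the conclusion of \cite{CL} that
neither task requires such a violation.

{\bf Remark 3:} If Alice owns the source, her measurements commute with Eve's
attack on the other two qubits. As observed in \cite{CL}, she can then send
one of six two-qubit states in place of each GHZ state, so bipartite
entanglement suffices.

Our protocols differ from those of \cite{CL} in how the test data are
grouped. We have not analyzed their optional three-qubit phase correction
step, which their threshold protocols do not use. We do not claim that the
thresholds are optimal, and we have not treated participants who deviate from
the protocol.

\end{document}
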